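# The Combinatorial Prior Is Universal: A Converse to the PAC-Bayesian Analysis of Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin and Tishby bounded the expected loss of co-clustering in terms of its empirical loss and the mutual information between the clusters and the row and column IDs. They asked what advantage clustering has over other representations. We show that when IDs are arbitrary names, co-clustering can replace every model of moderate complexity. Take any prior over predictors for an $n\times n$ matrix that is invariant under renaming of rows and columns, and any posterior at KL-divergence $K=o(n\ln n)$ from it. Some posterior over co-clusterings makes nearly the same predictions outside $o(n)$ rows and columns and has divergence at most $(1+o(1))K+o(n)$ from the combinatorial prior. One fixed prior thus matches all invariant low-rank, kernel and neural priors, even those designed with knowledge of the data up to renaming. No prior has this property when $K$ is of order $n\ln n$. We also prove the following:

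- For well-spread data, the mutual information trade-off equals, to first order, the minimum of the PAC-Bayesian objective over all invariant priors and all posteriors.
- For every $K$, the predictions are reproduced exactly by a mixture of co-clusterings with mutual information penalty about $2K$, plus a small cost per row and column. The factor 2 is optimal.
- The trade-off between loss and Kolmogorov complexity for a randomly renamed matrix is given by the same mutual information formula.
- Universality extends to tensors and to graphs.

## 1. Introduction

Much of what we know concerns relations between objects whose names mean nothing. A librarian knows which readers enjoy which books, but a card number says nothing about a reader and an inventory number says nothing about a book. Suppose she has to pass her knowledge to a colleague in a note of limited length. She could sort the readers and the books into groups and tabulate how the groups relate. She could also send low-rank factors, the weights of a neural network, a list of exceptions, or any computer program. Grouping looks like the least expressive of these options. We show that for short notes it is as good as any of them.

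In PAC-Bayesian analysis the length of the note becomes the divergence of a posterior from a prior, and it controls generalization. Seldin and Tishby placed a combinatorial prior on co-clusterings and obtained a bound whose leading term is $\sum_i n_i\bar I(X_i;C_i)$, the information that the clusters retain about the IDs. This is an upper bound for one model with one prior. It does not say whether mutual information belongs to the prediction problem or only to the chosen prior. Their closing discussion raises a related question: kernel methods may predict better than clustering, so what is gained by communicating through clusters?

We answer both questions by proving a converse. Starting from an arbitrary prior and posterior, we construct co-clusterings that predict as well at the same price. The posterior need not have latent variables, and it may couple all rows and columns. Discarding these couplings can destroy its performance on a sparse sample. The construction rests on the fact that each entry lies in only one row. Once everything about the columns is fixed, the rows can be rebuilt separately without changing any prediction. We do this at almost no increase in divergence and then exchange the roles of rows and columns.

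Section 2 gives the definitions. Section 3 states and proves the converse theorems and shows that their restrictions are needed. Section 4 treats graphs. Section 5 applies the theorems to generalization bounds, arbitrary learning algorithms and shortest programs. Section 6 discusses earlier work.

## 2. PAC-Bayesian Bounds for Matrix Data

### 2.1 Randomized Predictors

Let $d\ge2$ and let $\mathcal X_1,\dots,\mathcal X_d$ be disjoint sets of *objects*, with $n_i=|\mathcal X_i|\ge 8$. From now on $n=\sum_i n_i$. An *entry* is a point $x\in\mathcal X=\prod_i\mathcal X_i$. The label set $\mathcal Y$ is finite and the loss $l$ takes values in $[0,1]$.

Let $\mathcal H$ be the set of all functions from $\mathcal X$ to $\mathcal Y$. A prior and a posterior on the parameters of any model induce distributions on $\mathcal H$ with no larger divergence, so it suffices to work on $\mathcal H$. For a distribution $\mathcal Q$ on $\mathcal H$, let $\mathcal Q(\cdot|x)$ be the law of $h(x)$. For a distribution $p$ on $\mathcal X\times\mathcal Y$, put
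$$L_p(\mathcal Q)=\mathbb E_{(x,y)\sim p}\,\mathbb E_{y'\sim\mathcal Q(\cdot|x)}\,l(y,y').$$
Our results apply both to the true distribution and to the empirical distribution $\hat p$ of a sample.

For a sample size $N\ge8$ and a confidence parameter $\delta$, define
$$U(\ell,k)=\max\Big\{L: D_b(\ell\|L)\le \frac{k+\frac12\ln(4N)-\ln\delta}{N}\Big\},$$
where $D_b$ is the binary KL-divergence, and set $U=1$ for $\ell>1$. The function $U$ is nondecreasing in both arguments. It is jointly concave because $D_b$ is jointly convex. The PAC-Bayesian theorem (Maurer, 2004) states that for a fixed prior $\mathcal P$, with probability at least $1-\delta$ over an i.i.d. sample, all $\mathcal Q$ satisfy
$$L_p(\mathcal Q)\le U\big(L_{\hat p}(\mathcal Q),D(\mathcal Q\|\mathcal P)\big).\tag{1}$$
We also use the variational identity
$$\min_{\mathcal Q}\big[\lambda L_p(\mathcal Q)+D(\mathcal Q\|\mathcal P)\big]=-\ln\mathbb E_{h\sim\mathcal P}\,e^{-\lambda L_p(h)}.\tag{2}$$

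### 2.2 Exchangeable Priors

A *renaming* $\pi=(\pi_1,\dots,\pi_d)$ consists of a permutation of each $\mathcal X_i$. A prior is *exchangeable* if $h\circ\pi$ has the same law as $h$ for every $\pi$. Every model that draws row and column parameters i.i.d., given some global parameters, has an exchangeable prior. We do not assume that the prior has this form.

If names are assigned at random, other priors offer no gain. Let $p^\pi$ be the renamed distribution, so that $L_{p^\pi}(h)=L_p(h\circ\pi)$. Let $\mathcal P$ be any prior and let $\mathcal Q_\pi$ be the posterior used for $p^\pi$. For uniform $\pi$, let $\bar{\mathcal P}$ and $\bar{\mathcal Q}$ be the laws of $h\circ\pi$ when $h\sim\mathcal P$ and $h\sim\mathcal Q_\pi$, respectively. Then $\bar{\mathcal P}$ is exchangeable, $L_p(\bar{\mathcal Q})=\mathbb E_\pi L_{p^\pi}(\mathcal Q_\pi)$, and by convexity $D(\bar{\mathcal Q}\|\bar{\mathcal P})\le\mathbb E_\pi D(\mathcal Q_\pi\|\mathcal P)$.

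### 2.3 Co-clustering and the Combinatorial Prior

A *soft co-clustering* with $m_i$ clusters along dimension $i$ predicts by
$$q(y|x)=\sum_{c_1,\dots,c_d}q(y|c_1,\dots,c_d)\prod_i q(c_i|x_i).$$
It is *hard* if all these conditional distributions are deterministic. A hard co-clustering has the form $T\circ\omega$, where the *assignment* $\omega_i$ maps $\mathcal X_i$ to clusters and the *table* $T$ labels the $M=\prod_i m_i$ cells. The mutual information $\bar I(X_i;C_i)$ is computed with $X_i$ uniform. In the hard case it is the entropy of the cluster proportions.

Theorem 7 of Seldin and Tishby states that with probability at least $1-\delta$, all co-clusterings satisfy
$$L_p(q)\le U\big(L_{\hat p}(q),\Pi(q)\big),\qquad \Pi(q)=\sum_i\big(n_i\bar I(X_i;C_i)+m_i\ln n_i\big)+M\ln|\mathcal Y|.\tag{3}$$

We use their *combinatorial prior* $\mathcal P_c$, with empty clusters permitted. For each $i$ it makes three uniform choices: $m_i\in\{1,\dots,n_i\}$, a vector of cluster sizes, and an assignment with these sizes. It then picks a uniform table. There are at most $(n_i+1)^{m_i-1}$ size vectors and $m_i^{n_i}$ assignments, so
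$$\mathcal P_c(T,\omega)\ge|\mathcal Y|^{-M}\prod_i(n_i+1)^{-m_i}\,m_i^{-n_i}.\tag{4}$$

## 3. Universality of Co-clustering

### 3.1 The Converse Theorems

Throughout, $\mathcal P$ is an exchangeable prior, $\mathcal Q$ is any posterior, and $K=D(\mathcal Q\|\mathcal P)<\infty$. For $k\ge0$ write
$$k^+=\Big(k+3\sum_i\sqrt{n_i}\Big)\prod_i\Big(1-\frac2{\ln n_i}\Big)^{-1}.$$
For fixed $d$, we have $k^+=(1+o(1))k+O(\sqrt n)$ as all $n_i$ grow.

**Theorem 1 (Universality of the combinatorial prior)** *Let $55\le m_i\le n_i$ and put $K_1=K^++\sum_i n_im_i^{-1/4}\ln m_i$. There is a posterior $\mathcal Q'$ over hard co-clusterings, with $m_i$ clusters along dimension $i$, such that*
$$D(\mathcal Q'\|\mathcal P_c)\le K_1+\sum_i m_i\ln(n_i+1)+M\ln|\mathcal Y|.\tag{5}$$
*Moreover, there are numbers $\varepsilon(v)\in[0,1]$, one per object, such that for every entry $x$ and every dimension $i$,*
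$$\|\mathcal Q'(\cdot|x)-\mathcal Q(\cdot|x)\|_{TV}\le\sum_{j=1}^d\varepsilon(x_j),\qquad \sum_{v\in\mathcal X_i}\varepsilon(v)\le\frac{4K_1}{\ln m_i}+n_im_i^{-1/4}.\tag{6}$$

**Remarks:**

1. Call $p$ *balanced* if its marginals satisfy $\sum_{v\in\mathcal X_i}p(v)^2\le B/n$ for all $i$, where $B$ is a constant. This forces $n_i\ge n/B$. Samples of size $N\ge n$ inherit the condition in expectation, since $\mathbb E\sum_v\hat p(v)^2\le B/n+1/N$. Asymptotic statements below refer to $n\to\infty$ with $d$, $|\mathcal Y|$ and $B$ fixed.

2. Put $b=1/(10(d+1))$ and $\xi(k)=\sqrt{k/(n\ln n)}+n^{-b}$. Take $m_i=\lceil n^{1/(d+1)}\rceil$. By Cauchy–Schwarz, $\sum_vp(v)\varepsilon(v)\le\sqrt{(B/n)\sum_v\varepsilon(v)}$. Hence for all balanced $p$ and all losses at once,
$$D(\mathcal Q'\|\mathcal P_c)\le\Big(1+O\Big(\frac1{\ln n}\Big)\Big)K+O(n^{1-b}),\qquad |L_p(\mathcal Q')-L_p(\mathcal Q)|=O(\xi(K)).\tag{7}$$

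The posterior $\mathcal Q'$ may correlate the assignments of different objects, so its divergence need not be a sum of mutual informations. The next two theorems concern that sum itself.

**Theorem 2 (Exact reproduction)** *For every $\alpha\in(0,1]$ there is a distribution $\mathcal Q'$ over hard co-clusterings such that $\mathcal Q'(\cdot|x)=\mathcal Q(\cdot|x)$ for every entry $x$ and, for every $i$,*
$$\mathbb E_{\mathcal Q'}\big[n_i\bar I(X_i;C_i)\big]\le(1+\alpha)^d\Big(K+n\ln\frac{11}\alpha\Big).\tag{8}$$

For $\lambda>0$ define
$$\mathcal F_p(\lambda)=\inf_q\Big[\lambda L_p(q)+\sum_in_i\bar I(X_i;C_i)\Big],\qquad \mathcal B_p(\lambda)=\inf_{\mathcal P,\mathcal Q}\big[\lambda L_p(\mathcal Q)+D(\mathcal Q\|\mathcal P)\big].$$
The first infimum is over soft co-clusterings. It is the trade-off of Seldin and Tishby, with $\lambda=\beta N$. The second is over all exchangeable priors and all posteriors. Let $\eta$ be the largest value of a pairwise marginal $p(x_i,x_j)$ with $i\ne j$.

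**Theorem 3 (The mutual information trade-off is optimal)** *For every $p$ and every $\lambda>0$,*
$$\mathcal B_p(\lambda)\le\mathcal F_p(\lambda)\le\mathcal B_p(\lambda)+(\lambda^+-\lambda)+(2d+1)\,\lambda\,(\eta\lambda^+)^{1/(d+1)}.\tag{9}$$
*In particular, $\mathcal F_p(\lambda)=\mathcal B_p(\lambda)+o(\lambda)$ when all $n_i\to\infty$ and $\sqrt n\ll\lambda\ll1/\eta$.*

**Discussion:** Theorem 1 holds for every exchangeable prior, including one built from the true matrix and then shuffled. By (7), such knowledge is asymptotically worthless as long as the posterior spends $o(\ln n)$ nats per object. The leading constant is one, and the data distribution may be sparse.

Theorem 3 identifies mutual information as a property of the problem, since the definition of $\mathcal B_p$ makes no mention of clusters. For a square matrix sampled roughly uniformly, $1/\eta$ is of order $n^2$. The condition $\lambda\ll1/\eta$ then says that the posterior cannot afford to memorize the entries.

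### 3.2 From Posteriors to Latent Assignments

A *latent model* consists of side information $\Gamma$ that determines a table $T$, random assignments $\omega=(\omega_1,\dots,\omega_d)$, and a reference distribution $R_i$ for each $\omega_i$. It *predicts* at $x$ the law of $T(\omega(x))$. Its *cost* is
$$\mathbb E_\Gamma\, D\big(\mathrm{law}(\omega|\Gamma)\,\|\,R_1\times\dots\times R_d\big).$$

Fix a dimension $i$ and let $Z=(\Gamma,(\omega_j)_{j\ne i})$. For $v\in\mathcal X_i$, let $q_v$ be the law of $\omega_i(v)$ given $Z$. We write $u$ for a uniform distribution on clusters. Three facts are used repeatedly.

**(F1)** The prediction at $x$ depends on $\omega_i$ only through $q_{x_i}$.

**(F2)** By the chain rule, the cost is a nonnegative term for the other dimensions plus $\mathbb E_ZD(\mathrm{law}(\omega_i|Z)\|R_i)$. The first term does not change if we redraw $\omega_i$, or add to $\Gamma$ randomness that is independent of $Z$.

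**(F3)** If $R_i$ is uniform on all assignments, the second term is at least $\sum_v\mathbb ED(q_v\|u)$. Equality holds if the $\omega_i(v)$ are independent given $Z$.

**Lemma 4** *There is a latent model that predicts $\mathcal Q(\cdot|x)$ at every $x$ and has cost at most $\min(K^+,K+n)$. Its cluster set along dimension $i$ is $\mathcal X_i$, and $R_i$ is uniform on all assignments.*

The proof uses the following inequality, which is proved in appendix A.

**Lemma 5** *Let $\pi$ be a random permutation of $k\ge8$ points, at divergence $D$ from the uniform permutation. Let $q_v$ be the law of $\pi(v)$ and $A=\sum_vD(q_v\|u)$. Then*
$$A\le D+k\qquad\text{and}\qquad\Big(1-\frac2{\ln k}\Big)A\le D+3\sqrt k.$$

**Proof of Lemma 4** Let $T\sim\mathcal P$ and let $\omega$ be an independent uniform renaming. By exchangeability, $T\circ\omega\sim\mathcal P$. Reweight the joint law by $\mathcal Q(T\circ\omega)/\mathcal P(T\circ\omega)$. Under the new law $T\circ\omega\sim\mathcal Q$, and its divergence from the old law is $K$. By the chain rule, we have a latent model of cost at most $K$, with $\Gamma=T$ and each $R_i$ uniform on permutations.

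For $i=1,\dots,d$ in turn, redraw the values $\omega_i(v)\sim q_v$ independently given $Z$, and change $R_i$ to the uniform distribution on all assignments. By (F1) no prediction changes. By (F2), (F3) and lemma 5, a cost $k$ becomes at most
$$\min\Big(k+n_i,\ \frac{k+3\sqrt{n_i}}{1-2/\ln n_i}\Big).$$
Iterating gives both bounds. ∎

### 3.3 Proof of the Universality Theorem

We shrink each cluster set to a short random list shared by all objects of that dimension.

**Lemma 6** *Let $m\ge55$ and let $a=(a_1,\dots,a_m)$ be i.i.d. uniform on a finite set. To every distribution $q$ on that set one can associate distributions $q^a$ on $\{1,\dots,m\}$ such that:*

1. *$\mathbb E_aD(q^a\|u)\le D(q\|u)+m^{-1/4}\ln m$.*
2. *If $s\sim q^a$, the unconditional law of $a_s$ is within total variation distance $4D(q\|u)/\ln m+m^{-1/4}$ of $q$.*

**Proof** Put $r=q/u$, $D=D(q\|u)$ and $\theta=q(r>\sqrt m)$. The integrand in $D=\mathbb E_u(r\ln r-r+1)$ is nonnegative and $\ln m\ge4$, so
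$$D\ge\theta\big(\tfrac12\ln m-1\big)\ge\tfrac14\theta\ln m.$$

Let $\tilde q$ have density $\tilde r=r\mathbf 1[r\le\sqrt m]+\theta$ with respect to $u$. It is within distance $\theta$ of $q$. It is a mixture of $q(\cdot\,|\,r\le\sqrt m)$ and $u$, so convexity gives
$$D(\tilde q\|u)\le\mathbb E_u\big[r\ln r;\,r\le\sqrt m\big]-(1-\theta)\ln(1-\theta)\le D-\tfrac12\theta\ln m+\theta\le D.$$

Put $W=\frac1m\sum_s\tilde r(a_s)$ and $q^a(s)=\tilde r(a_s)/(mW)$, with $q^a$ uniform if $W=0$. Since $\tilde r$ has mean one and is at most $\sqrt m+1$, its variance is at most $\sqrt m$. Therefore $\mathbb E(1-W)_+\le m^{-1/4}$. Next,
$$\mathbb E\big[W\,D(q^a\|u)\big]=D(\tilde q\|u)-\mathbb E[W\ln W]\le D.$$
As $D(q^a\|u)\le\ln m$, removing the weight $W$ adds at most $\mathbb E(1-W)_+\ln m$. This proves the first claim.

For any set $E$ we have $\mathbb E[W\,q^a(\{s:a_s\in E\})]=\tilde q(E)$. Thus $\Pr(a_s\in E)\le\tilde q(E)+m^{-1/4}\le q(E)+\theta+m^{-1/4}$, which proves the second. ∎

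**Proof of Theorem 1** Start from lemma 4 and process $i=1,\dots,d$ in turn. Draw a list $a$ of $m_i$ i.i.d. uniform points of $\mathcal X_i$, independently of everything so far, and add it to $\Gamma$. Given $(Z,a)$, draw indices $s(v)\sim q_v^a$ independently. These are the new assignments along dimension $i$, and their reference distribution is uniform. The new table reads index $s$ as the old cluster $a_s$.

By (F2), (F3) and the first part of lemma 6, the cost grows by at most $n_im_i^{-1/4}\ln m_i$. It therefore never exceeds $K_1$. By the second part of the lemma, applied given $Z$, the prediction at $x$ moves by at most $\varepsilon(x_i)$, where
$$\varepsilon(v)=\min\Big(1,\ \frac{4\,\mathbb ED(q_v\|u)}{\ln m_i}+m_i^{-1/4}\Big).$$
By (F2) and (F3), $\sum_v\mathbb ED(q_v\|u)\le K_1$. This gives (6).

Let $\mathcal Q'$ be the law of the final pair $(T,\omega)$. The table is fixed given $\Gamma$. By convexity and (4),
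$$D(\mathcal Q'\|\mathcal P_c)\le\mathbb E_\Gamma D\big(\mathrm{law}(T,\omega|\Gamma)\,\|\,\mathcal P_c\big)\le K_1+\sum_im_i\ln(n_i+1)+M\ln|\mathcal Y|.\qquad∎$$

### 3.4 Proof of Exact Reproduction

An infinite list removes the error in the predictions. We use the following construction of Li and El Gamal (2018) and recall its proof.

**Lemma 7** *Let $a_1,a_2,\dots$ be i.i.d. uniform on a finite set, and let $\tau_1<\tau_2<\dots$ be the arrival times of an independent unit-rate Poisson process. For a distribution $q$ on the set, put $r=q/u$ and $s=\arg\min_t\tau_t/r(a_t)$. Then $a_s\sim q$ and $\mathbb E\ln s\le D(q\|u)+\ln2$.*

**Proof** The points $(a_t,\tau_t/r(a_t))$ with $r(a_t)>0$ form a Poisson process of intensity $q\times\mathrm{Leb}$. Hence $a_s\sim q$, and the minimum value $\Theta$ is a standard exponential independent of $a_s$.

Given $(a_s,\Theta)$, the other points $(a_t,\tau_t)$ form a Poisson process of intensity at most $u\times\mathrm{Leb}$. The expected number of them before time $\tau_s=\Theta r(a_s)$ is at most $\Theta r(a_s)$. Thus $\mathbb E[s|a_s]\le1+r(a_s)$. By Jensen's inequality and $\mathbb E_q(1/r)\le1$,
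$$\mathbb E\ln s\le\mathbb E_q\ln r+\mathbb E_q\ln(1+1/r)\le D(q\|u)+\ln2.\qquad∎$$

**Proof of Theorem 2** Let $w(s)\propto s^{-1-\alpha}$ on the positive integers. The normalizing sum is at most $2/\alpha$.

Start from lemma 4, with cost at most $K+n$, and process the dimensions in turn. At step $i$, add a fresh sequence $(a_t,\tau_t)$ to $\Gamma$. Give each $v\in\mathcal X_i$ the index $s(v)$ that lemma 7 associates with $q_v$. The new table reads $s$ as $a_s$, and the new reference distribution is $w^{\otimes n_i}$. By (F1) no prediction changes.

The indices are determined by the new side information and the other assignments. So the second term in (F2) becomes
$$\Lambda_i=\mathbb E\sum_v\ln\frac1{w(s(v))}\le(1+\alpha)\Big(\sum_v\mathbb ED(q_v\|u)+n_i\ln2\Big)+n_i\ln\frac2\alpha.$$
By (F3), a cost $k$ becomes at most $(1+\alpha)(k+n_i\ln(4/\alpha))$. Since $4e<11$, every cost along the way is at most the right side of (8). By (F2), so is every $\Lambda_i$.

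The entropy of the cluster proportions is at most their cross-entropy against $w$, so $\mathbb E[n_i\bar I(X_i;C_i)]\le\Lambda_i$. Later steps leave these assignments untouched. Deleting the empty clusters completes the proof. ∎

### 3.5 Proof of Optimality of the Trade-off

**Proof of Theorem 3** For the first inequality, fix a soft co-clustering with cluster marginals $\bar q_i$. Let the prior draw the assignments i.i.d. from $\bar q_i$, and let the posterior draw them independently from $q(\cdot|x_i)$. Both draw the table from $q(y|c_1,\dots,c_d)$. The prior is exchangeable, the posterior has loss $L_p(q)$, and their divergence is at most $\sum_in_i\bar I(X_i;C_i)$.

For the second inequality, we may assume $K\le\lambda$, because $\mathcal Q=\mathcal P$ already has objective at most $\lambda$. Put $\sigma=(\eta\lambda^+)^{1/(d+1)}$. If $\sigma>1/4$, the claim follows from $\mathcal F_p(\lambda)\le\lambda$. Assume $\sigma\le1/4$, take the latent model of lemma 4, and write $\omega_v$ for the cluster of object $v$.

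*Choosing objects to reveal.* For a set $A$ of objects, let $\Phi(A)$ be the expected divergence of $\mathrm{law}(\omega_A|\Gamma)$ from uniform. It is nondecreasing in $A$ and lies in $[0,K^+]$. Let $S$ contain each object independently with probability $t$, and put $F(t)=\mathbb E\Phi(S)$. Differentiating this polynomial gives $F'\ge0$ and
$$F''(t)=2\sum_{\{v,w\}}I_{vw},\qquad I_{vw}=\mathbb E_S\,I\big(\omega_v;\omega_w\,\big|\,\Gamma,\omega_{S\setminus\{v,w\}}\big).$$
Thus $F$ is convex, and $F'(2\sigma)\le K^+/(1-2\sigma)\le2K^+$. By the mean value theorem we can fix $t\in[\sigma,2\sigma]$ with
$$\sum_{\{v,w\}}I_{vw}\le K^+/\sigma.\tag{10}$$

*The co-clustering.* Given $(S,\Gamma,\omega_S)$, define a soft co-clustering with table $T$. Objects in $S$ are assigned uniformly. An object $v\notin S$ is assigned according to $q(\cdot|v)=\mathrm{law}(\omega_v|\Gamma,\omega_S)$. The average divergence from $u$ bounds the mutual information. Together with subadditivity of entropy and the chain rule, this gives
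$$\mathbb E\sum_in_i\bar I(X_i;C_i)\le\mathbb E\sum_{v\notin S}D\big(q(\cdot|v)\|u\big)\le K^+.\tag{11}$$

*Its loss.* For an entry $x$, put $S^x=S\setminus\{x_1,\dots,x_d\}$. Let $J(x)$ be the expected divergence between the joint law of $(\omega_{x_1},\dots,\omega_{x_d})$ given $(\Gamma,\omega_{S^x})$ and the product of its marginals. By the chain rule,
$$J(x)=\sum_{j<k}\mathbb E_S\,I\big(\omega_{x_j};\omega_{x_k}\,\big|\,\Gamma,\omega_{S^x},\omega_{x_1},\dots,\omega_{x_{j-1}}\big).$$
Among the $d-2$ objects of $x$ other than $x_j$ and $x_k$, the set $S$ contains exactly $x_1,\dots,x_{j-1}$ with probability at least $\sigma^{d-2}$, independently of $S^x$. So the $(j,k)$ term is at most $I_{x_jx_k}/\sigma^{d-2}$. By (10),
$$\mathbb E_{x\sim p}J(x)\le\eta K^+/\sigma^{d-1}\le\sigma^2.$$

The set $S$ meets $x$ with probability at most $2d\sigma$. When it does not, our co-clustering uses the product of the marginals in place of the joint law. Pinsker's and Jensen's inequalities now show that its expected loss is at most $L_p(\mathcal Q)+(2d+1)\sigma$. Combine this with (11) and $K^+-K\le\lambda^+-\lambda$. Some realization does at least as well as the average, and taking the infimum over $\mathcal P$ and $\mathcal Q$ gives (9). ∎

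### 3.6 Tightness

**Proposition 8** *Let $d=2$ and $n_1=n_2=k$, with binary labels and the zero-one loss.*

1. *For every prior $\mathcal P_0$ and every integer $r\le k$ there are a distribution $p$, uniform over entries, and a pair $\mathcal P,\mathcal Q$ with $L_p(\mathcal Q)=0$ and $K\le2r\ln k$, such that every $\mathcal Q'$ satisfies $k^2L_p(\mathcal Q')+D(\mathcal Q'\|\mathcal P_0)\ge r^2/3$.*
2. *There is a pair $\mathcal P,\mathcal Q$ with $K=\ln k!$ whose exact reproduction requires $k\bar I(X_i;C_i)=k\ln k$ along both dimensions.*
3. *For even $k$ and $\gamma\in(0,1]$ there are $p,\mathcal P,\mathcal Q$ with $K\le2\gamma^2k$, such that every mixture of soft co-clusterings with loss at most $L_p(\mathcal Q)$ has $\mathbb E\sum_ik\bar I(X_i;C_i)\ge\gamma k$.*

With $r$ proportional to $k$, the first part shows that no prior is universal once $K$ is of order $n\ln n$. The second shows that the total of about $2K$ in theorem 2 is optimal for matrices. The third shows that this total cannot be replaced by $O(K)+o(n)$, and that theorem 3 needs a condition on $\eta$.

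**Proof** 1. Let $f$ be a matrix that is constant outside an $r\times r$ corner and uniformly random inside it. Let $e_f(h)$ count the disagreements of $h$ with $f$ in the corner. Then
$$\mathbb E_f\,\mathbb E_{h\sim\mathcal P_0}\exp(-e_f(h))=\Big(\frac{1+e^{-1}}2\Big)^{r^2}\le e^{-r^2/3}.$$
Fix $f$ for which the inner expectation obeys this bound, and let $p$ label entries by $f$. Identity (2), with $\lambda=k^2$, gives the lower bound. Take $\mathcal Q$ concentrated on $f$, and $\mathcal P$ uniform on the at most $k^{2r}$ renamings of $f$.

2. Take $\mathcal P$ uniform on permutation matrices and $\mathcal Q$ concentrated on the identity matrix. Its rows are distinct and so are its columns. All clusters must therefore be singletons.

3. Index rows by $(j,s)$ and columns by $(j,t)$, with $j\le k/2$ and $s,t=\pm1$. Let $p$ be uniform on the $2k$ entries with equal $j$, labeled by $st$. Let $\mathcal P$ label all entries by independent fair coins. Let $\mathcal Q$ bias the coins on the support so that each is correct with probability $(1+\gamma)/2$. Then $K\le2\gamma^2k$ and $1-2L_p(\mathcal Q)=\gamma$.

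For a soft co-clustering, let $\Delta_j$ be the total variation distance between the assignment laws of rows $(j,1)$ and $(j,-1)$. Define $\Delta_j'$ likewise for columns. The correlation of prediction and label on block $j$ is at most $\Delta_j\Delta'_j$. By Pinsker's inequality, $\bar I(X_1;C_1)\ge I(s;C_1|j)\ge\mathbb E_j\Delta_j^2/2$, and similarly for columns. Hence $1-2L_p(q)\le\bar I(X_1;C_1)+\bar I(X_2;C_2)$. Averaging over the mixture proves the claim. ∎

## 4. Extension to Graphs

In graph clustering (Seldin, 2010) the rows and columns are the same $n$ vertices. An entry is an ordered pair of distinct vertices, and a prior is exchangeable if it is invariant under permutations of the vertices. A *block model* uses one assignment for both ends of an entry. The combinatorial prior is defined as before, with this single assignment and a square table. We call $p$ balanced if both of its vertex marginals satisfy the condition of section 3.1.

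**Theorem 9** *Fix an integer $k\ge2$. For every exchangeable prior $\mathcal P$ on graph predictors and every posterior $\mathcal Q$, there is a posterior $\mathcal Q'$ over block models such that, for all balanced $p$,*
$$D(\mathcal Q'\|\mathcal P_c)\le\Big(1+O\Big(\frac1{\ln n}\Big)\Big)K+O(n^{1-b}),\qquad|L_p(\mathcal Q')-L_p(\mathcal Q)|\le\frac1k+O(\xi(K)).$$
*Here $b=1/30$, and the constants may also depend on $k$.*

**Proof** The reweighting in lemma 4 gives a table $T$ and a single permutation $\pi$ with $T\circ\pi\sim\mathcal Q$ and cost at most $K$. Independently, color the vertices i.i.d. uniformly with $k$ colors. Except with probability $e^{-\Omega(n)}$, every color class has at least $n/(2k)$ vertices.

Fix such a coloring and add the images of the color classes under $\pi$ to $\Gamma$. By the chain rule, the restrictions of $\pi$ to the classes have cost at most $K$ relative to independent uniform bijections. Treat the $k$ classes as dimensions. The constructions in lemma 4 and theorem 1 only use that an entry contains at most one object from each dimension. They therefore apply to all entries whose ends have different colors. Use lists of length $m=\lceil n^{1/3}\rceil$.

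Let the cluster of a vertex be the pair of its color and its index, and fill the remaining cells of the table arbitrarily. For the exceptional colorings, use uniform indices and an arbitrary table. The colors are uniform, so they add nothing to the divergence from a uniform assignment to $km$ clusters. The table and the cluster sizes add $O(m^2+m\ln n)$.

The two ends of an entry share a color with probability $1/k$. On the other entries the error is bounded as in (7). Averaging over the coloring completes the proof. ∎

## 5. Applications

### 5.1 Generalization Bounds

Applying (7) to a balanced $\hat p$ shows that every bound (1) with an exchangeable prior and $K=o(n\ln n)$ is matched, up to the stated errors, by a bound with the combinatorial prior. The explicit formula (3) is nearly as strong.

**Corollary 10** *Let $p$ be balanced, let $\alpha\in(0,1]$, and put $K'=d(1+\alpha)^d(K+n\ln(11/\alpha))$. There is a random hard co-clustering $g$ with*
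$$\mathbb EL_p(g)\le L_p(\mathcal Q)+O(\xi(K')),\qquad\mathbb E\Pi(g)\le K'+O(n^{1-b}).$$
*Consequently, some single hard co-clustering satisfies*
$$U\big(L_p(g),\Pi(g)\big)\le U\big(L_p(\mathcal Q)+O(\xi(K')),\ K'+O(n^{1-b})\big).$$

**Proof** Draw a co-clustering from theorem 2 and let $m=\lceil n^{1/(d+1)}\rceil$. Along each dimension, merge all but the $m-1$ largest clusters. Merging does not increase $\bar I$, and the other terms of $\Pi$ become $O(n^{1-b})$.

Each affected object was in a cluster of proportion at most $1/m$. There are therefore at most $n_i\bar I(X_i;C_i)/\ln m$ such objects, with $\bar I$ taken before merging. Cauchy–Schwarz and Jensen's inequality bound their expected probability under $p$ by $O(\xi(K'))$. The last claim follows from concavity and monotonicity of $U$. ∎

### 5.2 Comparison with Arbitrary Learning Algorithms

Call a learning algorithm *name-blind* if renaming its sample renames the law of its output in the same way. It may have unlimited computing power and may know $p$ up to renaming. Let $\kappa$ be the divergence of $p$ from the uniform distribution on $\mathcal X\times\mathcal Y$. If entries are sampled uniformly, then $\kappa\le\ln|\mathcal Y|$.

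**Corollary 11** *Let $p$ be balanced, and suppose that a name-blind algorithm has expected loss $\ell$ after $N_0$ examples. Put $k=N_0\kappa+n$. With probability at least $1-2\delta$, the hard co-clustering that minimizes (3) on $N\ge8$ examples has loss at most*
$$\ell+O\Big(\sqrt{\frac{k+\ln(N/\delta)}N}+\xi(k)\Big).$$

Thus, when $\kappa$ is bounded and $n\le N_0=o(n\ln n)$, minimizing (3) comes within $\epsilon+o(1)$ of every name-blind algorithm on every such distribution, using $O(N_0/\epsilon^2)$ examples for fixed $\epsilon$ and $\delta$.

**Proof** Let $\mathcal Q$ be the law of the algorithm's output on $N_0$ examples from $p$. Let $\mathcal P$ be the law of its output on $N_0$ uniform examples. Then $\mathcal P$ is exchangeable, $L_p(\mathcal Q)=\ell$, and $K\le N_0\kappa$ by data processing.

Corollary 10 with $\alpha=1$ and Jensen's inequality give a fixed $g$ with
$$L_p(g)+\sqrt{\Pi(g)/(2N)}\le\ell+O\big(\xi(k)+\sqrt{k/N}\big).$$
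By Hoeffding's inequality, $L_{\hat p}(g)\le L_p(g)+\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$. When (3) holds, the loss of the minimizer is at most $U(L_{\hat p}(g),\Pi(g))$. Bounding $U$ by Pinsker's inequality finishes the proof. ∎

### 5.3 Shortest Descriptions

We return to the librarian. Let $\mathrm C(h)$ be the prefix Kolmogorov complexity of $h$ in nats, that is, $\ln 2$ times the length of the shortest self-delimiting program that prints it.

**Corollary 12** *Let $p$ be balanced and let $n^{1-b}\ll\lambda\ll\min(n\ln n,1/\eta)$. With probability at least $1-1/n$ over a uniform renaming $\pi$,*
$$\min_{h\in\mathcal H}\big[\lambda L_{p^\pi}(h)+\mathrm C(h)\big]=\mathcal F_p(\lambda)+o(\lambda).$$

**Proof** By Kraft's inequality there is a prior with $\mathcal P(h)\ge e^{-\mathrm C(h)}$. With $\bar{\mathcal P}$ as in section 2.2, identity (2) gives
$$\mathbb E_\pi\sum_he^{-\lambda L_{p^\pi}(h)-\mathrm C(h)}\le\mathbb E_{h\sim\bar{\mathcal P}}\,e^{-\lambda L_p(h)}\le e^{-\mathcal B_p(\lambda)}.$$
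By Markov's inequality, the minimum is at least $\mathcal B_p(\lambda)-\ln n$ with probability at least $1-1/n$. Theorem 3 gives the lower bound.

The upper bound holds for every $\pi$. Since $\mathcal F_{p^\pi}=\mathcal F_p$, it suffices to prove it for $p$. Apply (7) to a nearly optimal pair in $\mathcal B_p(\lambda)$ with $K\le\lambda$. By (2) and $\mathcal B_p\le\mathcal F_p$,
$$\mathbb E_{h\sim\mathcal P_c}\,e^{-\lambda L_p(h)}\ge e^{-\mathcal F_p(\lambda)-o(\lambda)}.$$
Put $A_j=\{h:\lambda L_p(h)\le j\}$. The left side is at most $\sum_{j=0}^{\lceil\lambda\rceil}e^{1-j}\mathcal P_c(A_j)$. So some $j$ satisfies
$$j+\ln\frac1{\mathcal P_c(A_j)}\le\mathcal F_p(\lambda)+o(\lambda).\tag{12}$$

Encode $h$ by the indicator of its graph in $\{0,1\}^s$, where $s=|\mathcal X||\mathcal Y|$. Then $A_j$ is cut out of $\mathcal H$ by a halfspace, and at most $2^{(s+1)^2}$ subsets of the cube are cut out by halfspaces (Muroga, 1971). The prior $\mathcal P_c$ gives positive mass to every $h$. By a union bound, an i.i.d. sequence from $\mathcal P_c$ has positive probability of hitting every nonempty such set $A$ within its first $\lceil(s+1)^2/\mathcal P_c(A)\rceil$ terms.

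A sequence with this property can be found by exhaustive search from $n_1,\dots,n_d$ and $|\mathcal Y|$. Specifying a position in it describes some $h\in A_j$ with $\mathrm C(h)\le\ln(1/\mathcal P_c(A_j))+O(\ln n)$. Now apply (12). ∎

## 6. Related Work

The combinatorial prior, the bound (3) and the trade-off $\mathcal F$ are due to Seldin and Tishby. Later PAC-Bayesian analyses of matrix completion use low-rank priors (Mai and Alquier, 2015; Cottet and Alquier, 2018). Each of these works gives upper bounds for its own prior. We know of no earlier result that compares one prior with all exchangeable priors, or that determines $\mathcal B_p$.

Aldous (1981) and Hoover (1979) showed that infinite exchangeable arrays have latent row and column variables. Wu et al. (2025) fit priors in this representation using neural networks. The representation theorem does not cover all finite exchangeable priors, and it gives no bound on the number of clusters. Olhede and Wolfe (2014) and Klopp et al. (2017) estimate graphons by block models, with errors that depend on smoothness or on the quality of a block approximation. Choi and Wolfe (2014) compare with the best co-clustering, and Gao et al. (2016) find minimax rates over block-structured matrices. Our comparison is with arbitrary predictors on each individual data distribution.

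The tools in our proofs have several sources. Lemma 5 uses the random-order argument of Radhakrishnan (1997), in the weighted form of Anari and Rezaei (2019). The permanent inequality of Carlen et al. (2006) gives $A\le2D$ in that lemma, which would lose the constant one. Lemma 6 is a variant of the importance sampling arguments of Chatterjee and Diaconis (2018) and Havasi et al. (2019). Exact sampling from a shared list goes back to Harsha et al. (2010), and lemma 7 is from Li and El Gamal (2018). Revealing random variables to remove correlations is due to Montanari (2008) and Raghavendra and Tan (2012), and Jain et al. (2019) apply it to mean-field approximation. A soft co-clustering can also be read as a simultaneous-message protocol, for which Chakrabarti et al. (2001) related information cost to communication.

Vereshchagin and Vitányi (2010) study the trade-off between distortion and Kolmogorov complexity, which is uncomputable in general. Corollary 12 gives an explicit first-order formula for its Lagrangian form on randomly renamed matrices.

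## 7. Discussion and Future Work

The advantage of a clustered representation is that it loses almost nothing. When names carry no information, a short message about a relation can do little more than say what kind of object each name denotes. This holds whatever model produced the message.

The results have limits. They do not cover priors that use features of individual objects. The error in (7) decays slowly, so they give no numerical guarantee for a data set of the size of MovieLens. They are also existence results: a low-rank model may be much easier to fit than the co-clustering that replaces it.

Two questions remain. The example that forces the factor 2 in theorem 2 has $K$ of order $n\ln n$, and we do not know whether the factor is needed when $n\ll K\ll n\ln n$. We also do not know whether a symmetry principle singles out hierarchical clusterings in the way that renaming singles out flat ones.

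## Appendix A. Proof of lemma 5

Give the points independent uniform times $t_v\in[0,1]$, independent of $\pi$. Reveal the values $\pi(v)$ in decreasing order of time. Let $V_v=\{\pi(w):t_w\le t_v\}$ be the set of values still unused when $v$ is reached. Given the times, it is determined by the values already revealed. Bounding each conditional entropy by the cross-entropy against $q_v(\cdot\,|\,V_v)$ gives
$$H(\pi)\le\sum_vH(q_v)+\sum_v\mathbb E\ln q_v(V_v).$$

Put $z=q_v(\pi(v))$. Given $\pi$ and $t_v$, the mean of $q_v(V_v)$ is $z+t_v(1-z)$. By Jensen's inequality,
$$\mathbb E[\ln q_v(V_v)\,|\,\pi]\le\int_0^1\ln\big(z+t(1-z)\big)\,dt=-1+\frac{z\ln(1/z)}{1-z}\le-1+\sqrt z.$$
The last step is the inequality between the logarithmic and geometric means, and the case $z=1$ follows by continuity. Since $\sum_vH(q_v)=k\ln k-A$ and $D=\ln k!-H(\pi)\ge k\ln k-k-H(\pi)$, we obtain
$$A\le D+\sum_v\sum_cq_v(c)^{3/2}.\tag{13}$$
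Each inner sum is at most one, which proves the first claim.

For the second, put $r=kq_v(c)\le k$. If $r\le e^2$, then $r\sqrt{r/k}\le er/\sqrt k$. If $r>e^2$, we use that $\sqrt r/\ln r$ is increasing on $[e^2,\infty)$ to get
$$r\sqrt{r/k}\le\frac{r\ln r}{\ln k}\le\frac{2(r\ln r-r+1)}{\ln k}.$$
Averaging over $c$ gives $\sum_cq_v(c)^{3/2}\le e/\sqrt k+2D(q_v\|u)/\ln k$. Substitution into (13) completes the proof. ∎
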